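\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\eq}[1]{(\ref{eq:#1})}
\newcommand{\thm}[1]{Theorem~\ref{thm:#1}}
\newcommand{\cor}[1]{Corollary~\ref{cor:#1}}
\newcommand{\prop}[1]{Proposition~\ref{prop:#1}}
\newcommand{\lem}[1]{Lemma~\ref{lem:#1}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\depI}{\dep_{\rm int}}
\newcommand{\depV}{\dep_{\rm tv}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}
\title{On approximate independence of time and cause}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kella showed that, apart from trivial cases, the minimum (time) of independent random variables is independent of which of them attain it (cause) only if they are a common strictly increasing function of exponential, or of geometric, random variables. The optimal modulus of stability of this characterization is found. For a fixed number $n\ge2$ of independent variables whose time and cause have dependence at most $\delta$, the worst case Kolmogorov distance from variables with independent time and cause is of exact order
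$\bigl((\log\log\frac1\delta)^n/\log\frac1\delta\bigr)^{1/(n-1)}$.
When the cause probabilities are bounded away from zero and one, a power rate holds, and its exact order is found uniformly across the transition from the exponential to the geometric case. For the distribution of the time and the cause probabilities alone, a bound with an optimal exponent holds uniformly in $n$.
\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} Primary 62E10; Secondary 60E15, 62N05.

\section{Introduction}

Consider independent real random variables $X_1,\ldots,X_n$. Their minimum $M$ is the {\em time}, and the set of indices at which it is attained is the {\em cause}. Kella \cite{k22} determined when time and cause are independent, with no continuity assumption. Outside of some trivial cases, there must be a strictly increasing $g$ with $X_i\sim g(V_i)$, where the $V_i$ are all exponential or all geometric. The $X_i$ are then called $g$-exponential or $g$-geometric.

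This paper asks how much of this conclusion survives when time and cause are only nearly independent. Let $\delta$ bound their dependence, measured either on intervals or in total variation (Definition~\ref{def:dep}). How far, in Kolmogorov distance, can the $X_i$ be from independent variables whose time and cause are exactly independent, the trivial cases being allowed?

\thm{main} gives the answer for every fixed $n\ge2$, with no assumption on the distributions. For both measures of dependence, the worst case distance is of order
\begin{equation}\label{eq:rate}
\left(\frac{(\log\log(1/\delta))^n}{\log(1/\delta)}\right)^{1/(n-1)}.
\end{equation}
Thus the characterization is uniformly stable, but no power of $\delta$ is a valid bound. For two continuous variables a power bound does hold (Remark~\ref{rem:cont}). For $n=2$ the logarithmic rate is therefore due precisely to the atoms which \cite{k22} allows.

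Power rates return in two situations. First, suppose that the probabilities $P(X_i=M)$ are bounded away from zero and one. \thm{local} gives the exact order of the distance in terms of $\delta$ and these probabilities. When they are fixed, the order for $X_i$ is $\delta^{\theta_i}$, where $\theta_i$ is the share of $X_i$ in the total cumulative hazard of the corresponding exact model. Uniformly over the passage from the exponential to the geometric case, the exponent is $\min(\theta_i,1/3)$ for dependence on intervals and $\min(\theta_i,1/2)$ for total variation. Second, if only the distribution of $M$ and the probabilities $P(X_i=M)$ are to be approximated, then \thm{obs} gives the bounds $30\delta^{1/4}$ and $30\delta^{1/3}$, respectively, for all $n$ and all distributions. Neither exponent can be increased.

The exact characterization for continuous distributions, by proportional hazards, is due to \cite{s65}; see also \cite{a59,a63,n70}. Recently, \cite{va26} studied independence of an order statistic and a rank indicator, and proposed a Kolmogorov type measure of departure from independence which is close to our measure on intervals. Stability of other characterizations of the exponential distribution, such as lack of memory, is a classical subject \cite{a72,av86}. We know of no earlier stability estimate for the theorem of \cite{k22}.

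The closest quantitative work appears to be \cite{cdiz22}, on first price auctions. It shows that continuous marginals can be estimated from the extreme value and its index on the range where that value is not too rare (Theorem~2.3 there), but not uniformly in Kolmogorov distance on their whole support (Theorem~2.7 there). We borrow the device of altering a distribution where it is rarely observed. That device alone does not bound the distance from the whole family of exact solutions, because the trivial solutions leave the unobserved parts free. The rate \eq{rate} results from the competition between trivial and nontrivial solutions. We also use the classical expression of marginal hazards through the joint distribution of time and cause \cite{p77}.

The results and their proofs are in Section~\ref{setup}, and a few consequences and limitations are collected in Section~\ref{discussion}.

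\section{Setup and main results}\label{setup}

A {\em vector} always means $X=(X_1,\ldots,X_n)$, $n\ge2$, with independent, almost surely (a.s.) finite coordinates. Denote
\[
X_0=M=\min_{1\le i\le n}X_i\,,\qquad \mathcal C=\{1\le i\le n|\,X_i=M\}\,,\qquad c_i=P(X_i=M)\,.
\]
We call $c=(c_1,\ldots,c_n)$ the {\em cause probabilities}. Their sum is at least one, and $c_0=1$. Let $S_i(t)=P(X_i>t)$ and $S=S_0$. The Kolmogorov distance between distributions, or between the distributions of two random variables, is $d(\cdot,\cdot)$. The $\ell^1$ norm on $\mathbb R^n$ is $|\cdot|$, the unit vectors are $e_i$, and $x\wedge y=\min(x,y)$. Objects associated with a vector $X^*$ carry a star.

\begin{Definition}
A vector is exact if $M$ and $\mathcal C$ are independent. For any vector $X$, $\dist(X)$ is the infimum of $\max_{1\le i\le n}d(X_i,X_i^*)$ over all exact $X^*$.
\end{Definition}

\begin{Definition}\label{def:dep}
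Let $D=(D_1,\ldots,D_n)$, where $D_i$ is the signed measure
\[
D_i(B)=P(M\in B,\,X_i=M)-c_iP(M\in B)\,.
\]
Set $\depI(X)=\sup_I|D(I)|$, where $I$ ranges over all intervals, including single points. Let $\depV(X)$ be the sum of the total variation norms of the $D_i$.
\end{Definition}

Clearly $\depI\le\depV$. To treat both at once, {\em $\dep$ stands for either of them, with $s=3$ for $\depI$ and $s=2$ for $\depV$.}

We first attach parameters to $c$. For $a\in[0,1]^n$ let $q(a)=1-\prod_i(1-a_i)$. This function is nondecreasing and $1$-Lipschitz. Consider the polynomial $\psi(x)=q(xc)/x$, for which $\psi(0)=|c|\ge1\ge\psi(1)$. Let $N_x$ be a sum of independent Bernoulli variables with means $xc_1,\ldots,xc_n$, and let
\[
\kappa=P(N_1\ge2)\,.
\]
Differentiation gives $-\psi'(x)=P(N_x\ge2)/x^2$. Since $N_x$ is obtained from $N_1$ by retaining each success with probability $x$,
\begin{equation}\label{eq:slope}
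\kappa\le-\psi'(x)\le n^2\kappa\,,\qquad 0\le x\le1\,.
\end{equation}
Hence, when $\kappa>0$, there is a unique $\gamma\in[0,1]$ with $\psi(\gamma)=1$. It satisfies
\begin{equation}\label{eq:gamma}
1-\gamma=\prod_{i=1}^n(1-\gamma c_i)\,,\qquad \kappa\gamma\le|c|-1\le n^2\kappa\gamma\,.
\end{equation}
In particular, $\gamma=0$ if and only if there are a.s.\ no ties at the minimum. Define
\[
\theta_i=\frac{\log(1-\gamma c_i)}{\log(1-\gamma)}\quad\text{if }0<\gamma<1\,,\qquad\theta_i=c_i\quad\text{if }\gamma=0\,.
\]
Then $\theta_1+\cdots+\theta_n=\theta_0=1$.

\begin{Definition}
A distribution, or its survival function, is of type $0$ if it is continuous and of type $1$ if it is degenerate. For $0<\gamma<1$ it is of type $\gamma$ if it has masses $\gamma(1-\gamma)^{k-1}$ at points $g(1)<g(2)<\cdots$. It is regular if it is of some type.
\end{Definition}

If a survival function $G$ is of type $\gamma<1$, its positive powers are all $g$-exponential or all $g$-geometric with the same $g$ (see \cite{k22}). By lack of memory, independent variables with such survival functions form an exact vector. It remains exact if we append coordinates which a.s.\ exceed its minimum.

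In particular, let $\kappa>0$, and let $G$ be of type $\gamma$ with support bounded above. Then there is an exact vector with cause probabilities $c$ whose minimum has survival function $G$. If $\gamma<1$, use $G^{\theta_i}$ when $c_i>0$ and a large constant when $c_i=0$. If $\gamma=1$ and $G$ jumps at $t$, let the $i$th coordinate be $t$ with probability $c_i$ and $t+1$ otherwise. We call this the {\em model built on $G$}.

Small values of $\kappa$ indicate that one cause dominates.

\begin{Proposition}\label{prop:trivial}
If $\kappa\le1/13$, then $\sum_{j\ne i}c_j\le6\kappa$ and $|c-e_i|\le12\kappa$ for some $1\le i\le n$.
\end{Proposition}

\begin{proof}[\bf Proof:]
If all $c_j<1/3$, the indices split into two groups, each with sum at least $1/3$. Then $\kappa\ge(1-e^{-1/3})^2>1/13$. So some $c_i\ge1/3$. With $b=\sum_{j\ne i}c_j$ we get $\kappa\ge(1-e^{-b})/3\ge(b\wedge1)/6$, whence $b\le6\kappa$. Finally, $1-c_i\le b$.
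\end{proof}

The next lemma is the source of the dichotomy between the continuous and the geometric cases. When $S(t-)>0$, denote
\[
a_i(t)=P(X_i=t|\,X_i\ge t)\,,\qquad h(t)=P(M=t|\,M\ge t)=q(a(t))\,.
\]
By independence,
\begin{equation}\label{eq:Datom}
D(\{t\})=S(t-)\bigl(a(t)-h(t)c\bigr)\,.
\end{equation}

\begin{Lemma}\label{lem:interval}
Assume $\kappa>0$. Let $I$ be an interval with $P(M\in I)>0$, let $u$ be the probability that $M$ is not to the left of $I$, and let $h=P(M\in I)/u$. Then
\[
\kappa\,P(M\in I)\,(\gamma-h)\le|D(I)|\,.
\]
If $I$ is a single point, the same holds with $|\gamma-h|$ in place of $\gamma-h$.
\end{Lemma}

\begin{proof}[\bf Proof:]
Let $a_i$ be the conditional probability that $X_i\in I$, given that it is not to the left of $I$. Then $h=q(a)$ and $P(M\in I,X_i=M)\le ua_i$, so $hc_i-a_i\le-D_i(I)/u$. Therefore
\[
h\bigl(\psi(h)-\psi(\gamma)\bigr)=q(hc)-q(a)\le\sum_i(hc_i-a_i)^+\le|D(I)|/u\,.
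\]
For a single point, \eq{Datom} gives the same bound for the absolute value of the left side. Now apply \eq{slope}.
\end{proof}

From now on, when $\dep(X)\le\delta$ and $\kappa>0$, we write $\eta=\delta/\kappa$. \lem{interval} gives $S(t-)h(t)|h(t)-\gamma|\le\eta$, and thus
\begin{equation}\label{eq:atom}
h(t)\le\gamma+\sqrt{\eta/S(t-)}\,.
\end{equation}

We now approximate the distribution of the time. Ratios such as $\eta/\gamma^s$ are taken to be infinite when $\gamma=0$.

\begin{Proposition}\label{prop:time}
Assume $\kappa>0$ and $\dep(X)\le\delta$, where $\delta>0$. Let $u_0=1\wedge(8\eta/\gamma^s)$ and
\[
J_\theta=\sup\{S(t-)^\theta h(t)|\ 0<S(t-)\le u_0\}\qquad(\sup\emptyset=0)\,.
\]
For every $\tau>0$ and every finite $\Theta\subset(0,1]$, there is a survival function $G$ of type $\gamma$, with support bounded above, such that
\begin{equation}\label{eq:time}
\sup_t|S(t)^\theta-G(t)^\theta|\le9\gamma u_0^\theta+J_\theta+\tau\,,\qquad\theta\in\Theta\,.
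\end{equation}
In particular, there is such a $G$ with
\begin{equation}\label{eq:time1}
\sup_t|S(t)-G(t)|\le30\,\eta^{1/s}\,.
\end{equation}
\end{Proposition}

\begin{proof}[\bf Proof:]
We follow the large atoms of $M$ until $S$ falls to $u_0$, and then round off what remains.

Put $t_0=-\infty$, with $S(t_0)=1$. As long as $S(t_k)>u_0$, let
\[
t_{k+1}=\inf\{t|\,S(t)\le(1-\gamma/2)S(t_k)\}\,,\qquad I_k=(t_k,t_{k+1})\,.
\]
This stops at a finite index $L$, and $L=0$ exactly when $u_0=1$. Let $k<L$ and $u=S(t_k)$, so that $u>u_0\ge8\eta/\gamma^2$. \lem{interval} applies to $I_k$ with $h\le\gamma/2$ and gives
\begin{equation}\label{eq:gap}
P(M\in I_k)\le\frac{2|D(I_k)|}{\kappa\gamma}\le\frac{\gamma u_0}4\,.
\end{equation}
Thus $P(M=t_{k+1})\ge\gamma u/4$. By \lem{interval} again, $u|h(t_{k+1})-\gamma|\le4|D(\{t_{k+1}\})|/(\kappa\gamma)$. Since $S(t_{k+1})=(u-P(M\in I_k))(1-h(t_{k+1}))$,
\begin{equation}\label{eq:step}
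|S(t_{k+1})-(1-\gamma)S(t_k)|\le r_k:=\frac{4\bigl(|D(I_k)|+|D(\{t_{k+1}\})|\bigr)}{\kappa\gamma}\,.
\end{equation}
If $s=3$ then each $r_k\le8\eta/\gamma=\gamma^2u_0$. If $s=2$ then $\sum_kr_k\le4\eta/\gamma\le\gamma u_0$. In both cases,
\[
|S(t_k)-(1-\gamma)^k|\le\sum_{j<k}(1-\gamma)^{k-1-j}r_j\le\gamma u_0\,,\qquad k\le L\,.
\]

Set $G=(1-\gamma)^k$ on $[t_k,t_{k+1})$ for $k<L$, and $G(t_L)=(1-\gamma)^L$. Then $|S-G|\le2\gamma u_0$ on $(-\infty,t_L]$. We claim that
\begin{equation}\label{eq:head}
|S(t)^\theta-G(t)^\theta|\le8\gamma u_0^\theta\,,\qquad t\le t_L\,.
\end{equation}
Since $|x^\theta-y^\theta|\le x^{\theta-1}|x-y|$, this holds wherever $S(t)\ge u_0/2$. That covers $t<t_L$ by \eq{gap}, and also $t=t_L$ when $\gamma\le1/4$, by \eq{step}. When $\gamma>1/4$, it holds at $t_L$ because $S(t_L),G(t_L)\le2u_0$.

If $\gamma=1$ we are done: either $u_0=1$ and \eq{time} is trivial, or $G$ vanishes from $t_1$ on. If $\gamma<1$ and $S(t_L)=0$, place the remaining atoms of $G$ along any bounded strictly increasing sequence to the right of $t_L$. Then \eq{head} persists for all $t$.

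Otherwise, let $M'$ be distributed like $M$ given $M>t_L$, and let $R$ be its survival function. Let $\tilde R$ be the continuous survival function of $(M'\wedge T)+\sigma U$, where $U$ is an independent uniform variable on $(0,1)$. For $t<T$ we have $R(t)\le\tilde R(t)\le R(t-\sigma)$. So, for large $T$ and small $\sigma>0$, $\sup|R^\theta-\tilde R^\theta|$ exceeds the largest jump of $R^\theta$ by at most $\tau$, for all $\theta\in\Theta$.

If $\gamma=0$, let $\hat R=\tilde R$. If $\gamma>0$, obtain $\hat R$ by rounding the positive values of $\tilde R$ up to the nearest integer power of $1-\gamma$. By continuity of $\tilde R$ no power is skipped, so $\hat R$ is of type $\gamma$. Also $|\hat R^\theta-\tilde R^\theta|\le\gamma$. Put $G=(1-\gamma)^L\hat R$ on $(t_L,\infty)$. There,
\[
|S^\theta-G^\theta|\le|S(t_L)^\theta-(1-\gamma)^{L\theta}|+S(t_L)^\theta|R^\theta-\hat R^\theta|\,.
\]
Since $S(t_L)\le u_0$ and the jump of $S^\theta$ at $t$ is at most $S(t-)^\theta h(t)$, \eq{time} follows.

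Finally, $J_1\le\gamma u_0+\sqrt\eta$ by \eq{atom}, and $\gamma u_0\le(8\eta)^{1/s}$. As $10\sqrt8+1<30$, this gives \eq{time1} for $\eta\le1$. For $\eta>1$ it is trivial.
\end{proof}

Next we show that the cumulative hazards are nearly proportional. It is important for \thm{main} that no lower bound on the individual $c_i$, or on $\gamma$, is required.

\begin{Proposition}\label{prop:hazard}
There is $A=A(n)$ with the following property. Assume $\kappa\ge\varepsilon$, $1-\gamma\ge\varepsilon$ and $\dep(X)\le\delta$, where $0<\varepsilon\le1/2$ and $\delta>0$. Let $K=\varepsilon^{-A}$. Whenever $S(t-)\ge K\delta$, for all $1\le i\le n$,
\begin{equation}\label{eq:log}
S(t)\ge\frac\varepsilon2S(t-)\,,\qquad|\log S_i(t)-\theta_i\log S(t)|\le\frac{K\delta}{S(t-)}\,.
\end{equation}
Moreover, if $c_i>0$, then
\begin{equation}\label{eq:power}
\sup_t|S_i(t)-S(t)^{\theta_i}|\le3(K\delta)^{\theta_i}\,.
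\end{equation}
\end{Proposition}

\begin{proof}[\bf Proof:]
Take $K\ge4\varepsilon^{-3}$. By \eq{atom}, $h(z)\le1-\varepsilon/2$ for all $z\le t$, which gives the first inequality in \eq{log}. The jump of $\theta_i\log S-\log S_i$ at $z$ is $f(a(z))$, where
\[
f(a)=-\log(1-a_i)+\theta_i\sum_{j=1}^n\log(1-a_j)\,.
\]
In view of \eq{Datom}, we wish to factor $a-q(a)c$ out of $f(a)$.

The function $\varphi(x)=f(xc)/x=\int_0^1c\cdot\nabla f(yxc)\,dy$ is smooth on $[0,1-\varepsilon/2]$. By the definition of $\theta_i$ it vanishes at $\gamma$, also when $\gamma=0$. Therefore
\[
\chi(x)=\frac{\int_0^1\varphi'(\gamma+y(x-\gamma))\,dy}{\int_0^1\psi'(\gamma+y(x-\gamma))\,dy}
\]
satisfies $\varphi=\chi\cdot(\psi-1)$, that is, $f(xc)=\chi(x)(q(xc)-x)$. For $a$ with $h=q(a)\le1-\varepsilon/2$ it follows that
\begin{equation}\label{eq:factor}
f(a)=f(a)-f(hc)-\chi(h)\bigl(q(a)-q(hc)\bigr)=w(a)\cdot(a-hc)\,,
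\end{equation}
where
\[
w(a)=\int_0^1\bigl(\nabla f-\chi(h)\nabla q\bigr)\bigl(hc+y(a-hc)\bigr)\,dy\,.
\]
All arguments of $f$ here lie in $[0,1-\varepsilon/2]^n$, where its first three derivatives are $O(\varepsilon^{-3})$. The denominator of $\chi$ has modulus at least $\varepsilon$, by \eq{slope}. Hence $w$ and its first derivatives are bounded by a power of $1/\varepsilon$ depending only on $n$. Since $|a|\le nq(a)$, there is such a power $K'$ with
\[
|w(0)|\le K'\,,\qquad|w(a)-w(0)|\le K'q(a)\,.
\]
Linearizing \eq{factor} at $a=0$ gives, for $v\in[0,\infty)^n$,
\begin{equation}\label{eq:linear}
v_i-\theta_i|v|=w(0)\cdot(v-|v|c)\,.
\end{equation}

Let $\Lambda_j(dz)$ be the nonatomic part of $P(X_j\in dz)/S_j(z-)$, so that
\[
-\log S_j(t)=\Lambda_j((-\infty,t])-\sum_{z\le t}\log(1-a_j(z))\,.
\]
The nonatomic part of $P(M\in dz,X_j=M)$ is $S(z-)\Lambda_j(dz)$. Ties a.s.\ occur only at atoms, so the nonatomic part of $D_j$ is $S(z-)(\Lambda_j-c_j\sum_l\Lambda_l)(dz)$. Apply \eq{linear} to the nonatomic parts, and \eq{factor} and \eq{Datom} to the atoms. This yields
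\begin{align*}
\theta_i\log S(t)-\log S_i(t)={}&w(0)\cdot\int_{(-\infty,t]}\frac{D(dz)}{S(z-)}\\
&+\sum_{z\le t}\bigl(w(a(z))-w(0)\bigr)\cdot\frac{D(\{z\})}{S(z-)}\,.
\end{align*}
The sets $\{z\le t|\,1/S(z-)>y\}$ are intervals, and are empty for $y\ge1/S(t-)$. So the integral has norm at most $\delta/S(t-)$. The sum is bounded by
\[
K'\delta\sum_{z\le t}\frac{h(z)}{S(z-)}\le\frac{2K'\delta}{S(t-)}\,,
\]
where for $z<t$ we used $h(z)/S(z-)\le1/S(z)-1/S(z-)$. This proves \eq{log} once $K\ge3K'$.

For \eq{power} we may assume $K\delta<1$. Where $S(t-)\ge K\delta$, \eq{log} bounds the difference by $2K\delta S(t-)^{\theta_i-1}\le2(K\delta)^{\theta_i}$. This range includes $t'=\inf\{t|\,S(t)\le K\delta\}$. By \eq{log} at $t'$, both functions are at most $e(K\delta)^{\theta_i}$ from $t'$ on.
\end{proof}

Letting $\delta\downarrow0$ recovers the characterization of \cite{k22}, in the form that is needed for the lower bounds.

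\begin{Corollary}\label{cor:exact}
A vector is exact if and only if $D=0$. In that case one of the following holds.
\begin{description}
\item{(a)} $M$ is a.s.\ constant.
\item{(b)} $c=e_i$ for some $i$, so that $M=X_i$ a.s.
\item{(c)} $\kappa>0$, $\gamma<1$, $S$ is of type $\gamma$, and $S_i=S^{\theta_i}$ whenever $c_i>0$.
\end{description}
\end{Corollary}

\begin{proof}[\bf Proof:]
Each of (a)--(c) implies exactness, which implies $D=0$. Assume $D=0$. If $\kappa=0$ we have (b), so let $\kappa>0$. When $\gamma=0$, $S$ is continuous by \eq{atom}. When $\gamma>0$, $u_0$ can be made arbitrarily small, and \eq{gap} and \eq{step} show that $S$ is of type $\gamma$. If $\gamma=1$ we have (a), and otherwise \eq{power} gives (c).
\end{proof}

The last tool lists two ways for a distribution to be far from all regular ones.

\begin{Lemma}\label{lem:far}
Let $H$ be a survival function, let $G$ be a regular one and let $x>0$.
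\begin{description}
\item{(i)} If $H$ has an atom of mass at least $x$ at $t$, $H(t)\ge x$, and all later atoms have mass at most $x/4$, then $d(H,G)\ge x/16$.
\item{(ii)} Suppose that $H$ has atoms of mass at least $x$ at $t_0<\cdots<t_{2L}$, $L\ge1$, and mass at most $x/4$ in each $(t_{k-1},t_k)$. With
\[
Q=|\log H(t_0-)-2\log H(t_L-)+\log H(t_{2L}-)|\,,
\]
we have $d(H,G)\ge\bigl(x\wedge(QH(t_{2L}-))\bigr)/8$.
\end{description}
\end{Lemma}

\begin{proof}[\bf Proof:]
Write $d=d(H,G)$.

(i) Suppose $d<x/16$. Then $G$ has an atom of mass $x'>7x/8$ at $t$, and $y'=G(t)>7x/8$. So $G$ is $g$-geometric, and its next atom has mass $x'y'/(x'+y')>7x/16$. There $H$ has an atom of mass greater than $5x/16$, a contradiction.

(ii) Suppose $d<x/8$. Then $G$ has an atom of mass greater than $3x/4$ at each $t_k$, so it is $g$-geometric. Its atoms decrease in size, and it gives mass less than $x/2$ to each $(t_{k-1},t_k)$. Hence the $t_k$ are consecutive atoms of $G$, and $\log G(t_k-)$ is affine in $k$. With $y=H(t_{2L}-)\ge x$ we have $|\log H(t_k-)-\log G(t_k-)|\le2d/y$. Thus $Q\le8d/y$.
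\end{proof}

We are ready for the main result.

\begin{Theorem}\label{thm:main}
For every $n\ge2$ there is a constant $C=C(n)$ such that, for all sufficiently small $\delta>0$ and for both measures of dependence,
\[
\frac{\Omega_n(\delta)}{C}\le\sup\{\dist(X)|\ \dep(X)\le\delta\}\le C\,\Omega_n(\delta)\,,
\]
where the supremum is over all vectors with $n$ coordinates and
\[
\Omega_n(\delta)=\left(\frac{(\log\log(1/\delta))^n}{\log(1/\delta)}\right)^{1/(n-1)}.
\]
\end{Theorem}

\begin{proof}[\bf Proof:]
Let $\rho>0$ be small, depending on $n$, and let $\ell=\log(1/\rho)$. If $\log(1/\delta)$ is of order $\ell^n/\rho^{n-1}$, then $\ell$ is of order $\log\log(1/\delta)$ and $\rho$ is of order $\Omega_n(\delta)$. It therefore suffices to prove the following two statements.
\begin{description}
\item{(L)} With $T=\ell^n/(2(4\rho)^{n-1})$, some $X$ has $\depV(X)\le5ne^{-T}$ and $\dist(X)\ge\rho$.
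\item{(U)} There is $B=B(n)$ such that $\depI(X)\le\delta=\exp(-B\ell^n/\rho^{n-1})$ implies $\dist(X)\le(n+5)\rho$.
\end{description}

\medskip\noindent{\em Proof of (L).}
Let $E_1,\ldots,E_n$ be independent exponential variables with rates
\[
\lambda_i=(4\rho/\ell)^{i-1}\,,
\]
so that $\lambda_nT=\ell/2$. Put $X_i=E_i$ for $i<n$. Put $X_n=T$ if $E_n>T$ and an independent fair coin shows heads, and $X_n=E_n$ otherwise. On $\{E_1<T\}$, the time and cause of $X$ coincide with those of the exact vector $E$. Hence each $D_i$ has total variation at most $5e^{-T}$.

Suppose that $X^*$ is exact and $d(X_i,X_i^*)\le\rho$ for $1\le i\le n$. Then $d(M,M^*)\le n\rho$, while the atoms of $M$ have mass at most $e^{-T}$. So $M^*$ is not constant, and (b) or (c) of \cor{exact} holds for $X^*$.

If all $c_i^*>0$, then (c) holds and $X_n^*$ is regular. But $X_n$ has a single atom, of mass $\sqrt\rho/2$, and the same mass to its right. \lem{far}(i) gives $\rho\ge\sqrt\rho/32$, which is false for small $\rho$.

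Hence there are $i,j$ with $|i-j|=1$, $c_i^*>0$ and $c_j^*=0$. Let $k=i\wedge j$ and $t=\ell/(2\lambda_k)<T$. Then
\[
P(X_i>t)\ge e^{-\lambda_kt}=\sqrt\rho>\rho\,,\qquad P(X_j\le t)\ge1-e^{-\lambda_{k+1}t}=1-e^{-2\rho}>\rho\,.
\]
So $P(X_j^*\le t)>0$ and $P(X_i^*>t)>0$. By (b) or (c), the latter implies $P(M^*>t)>0$. Since $c_j^*=0$, $M^*$ is a.s.\ the minimum of the coordinates other than $X_j^*$, and is thus independent of $X_j^*$. We obtain $P(X_j^*<M^*)>0$, which is absurd.

\medskip\noindent{\em Proof of (U).}
Let $\varepsilon=\rho^n$. There are three cases.

{\em Case 1: $\kappa<\varepsilon$.} Take $i$ from \prop{trivial} and let $Y=\min_{j\ne i}X_j$. Then $P(Y\le X_i)\le6\rho^2$. Choose $t$ with $P(X_i>t)\le\rho\le P(X_i\ge t)$. By independence $P(Y\le t)\le6\rho$, so $P(Y<t')\le7\rho$ for some $t'>t$. The variables $X_i\wedge t$ and $\max(X_j,t')$, $j\ne i$, form an exact vector within $7\rho$ of $X$.

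In the other two cases $\kappa\ge\varepsilon$, and \eq{time1} provides $G$ of type $\gamma$ with $\sup|S-G|\le30(\delta/\varepsilon)^{1/3}$. For large $B$ this is at most $\varepsilon$.

{\em Case 2: $\kappa\ge\varepsilon>1-\gamma$.} At the first atom $t$ of $G$ we have $S(t-)\ge1-\varepsilon$ and $S(t)\le2\varepsilon$. So $P(X_j<t)\le\varepsilon$ for all $j$, and $S_i(t)\le2\rho$ for some $1\le i\le n$. Replace $X_i$ by $t$ and every other $X_j$ by $\max(X_j,t)$. The new vector has a constant minimum and is within $2\rho$ of $X$.

{\em Case 3: $\kappa\ge\varepsilon$ and $1-\gamma\ge\varepsilon$.} Number the coordinates so that $\theta_1\ge\cdots\ge\theta_n$. Let $k$ be the first index with $\theta_{k+1}<(\rho/\ell)\theta_k$, and $k=n$ if there is none. Then
\[
\theta_k\ge\frac1n\Bigl(\frac\rho\ell\Bigr)^{n-1}\,,\qquad\text{so that}\qquad\delta^{\theta_k}\le\rho^{B/n}\,.
\]
\prop{hazard} applies with $K=\rho^{-nA}$. Use \eq{power} and $|x^\theta-y^\theta|\le|x-y|^\theta$. For $1\le i\le k$ and large $B$, they give
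\begin{equation}\label{eq:fast}
\sup_t|S_i(t)-G(t)^{\theta_i}|\le3K\delta^{\theta_k}+30\varepsilon^{-1/3}\delta^{\theta_k/3}\le\rho\,.
\end{equation}
If $k=n$ we are done. If $k<n$, we find a time by which the first $k$ variables have very likely occurred and the others very likely have not.

Let $v=\rho^{1/\theta_k}$ and $t=\inf\{z|\,S(z)\le v\}$, so that $S(t)\le v\le S(t-)$. For large $B$ we have $(K\delta/\rho)^{\theta_k}\le\rho$, that is, $K\delta\le\rho v$. By \eq{log}, $S(t)\ge\varepsilon v/2$ and $|\log S_j(t)-\theta_j\log S(t)|\le\rho$ for all $j$. For $i\le k$ this gives $S_i(t)\le3\rho$, and then $G(t)^{\theta_i}\le4\rho$ by \eq{fast}. For $j>k$ it gives
\[
P(X_j\le t)\le-\log S_j(t)\le\theta_j\Bigl(\frac\ell{\theta_k}+\log\frac2\varepsilon\Bigr)+\rho\le(n+3)\rho\,.
\]
Choose $t'>t$ with $P(X_j<t')\le(n+4)\rho$ for all $j>k$, and let $X_j^*=\max(X_j,t')$. For $i\le k$, take independent variables with survival functions $G^{\theta_i}$. Obtain $X_i^*$ by applying to them one increasing homeomorphism from $\mathbb R$ onto $(-\infty,t')$ which is the identity on $(-\infty,t]$. Then $X^*$ is exact and within $(n+4)\rho$ of $X$.
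\end{proof}

The example in (L) has cause probabilities tending to zero. When these stay away from zero and one, the modulus can be determined for each $c$ separately.

\begin{Theorem}\label{thm:local}
For $n\ge2$ and $0<\varepsilon\le1/2$ there is $C=C(n,\varepsilon)$ with the following property. Let $c\in[\varepsilon,1-\varepsilon]^n$ with $|c|\ge1$, let $0<\delta\le1$, and denote
\begin{equation}\label{eq:omega}
\omega_i=\delta^{\theta_i}+\bigl(\gamma+\sqrt{\gamma\wedge\delta}\,\bigr)\Bigl(1\wedge\frac\delta{\gamma^s}\Bigr)^{\theta_i},\qquad0\le i\le n\,.
\end{equation}
\begin{description}
\item{(i)} If $X$ has cause probabilities $c$ and $\dep(X)\le\delta$, then some exact $X^*$ with cause probabilities $c$ satisfies $d(X_i,X_i^*)\le C\omega_i$ for all $0\le i\le n$.
\item{(ii)} For each $0\le i\le n$ there is $X$ with cause probabilities $c$ and $\dep(X)\le\delta$ such that $X_i$ is at distance at least $\omega_i/C$ from every regular distribution.
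\end{description}
\end{Theorem}

\begin{proof}[\bf Proof:]
We have $\kappa\ge\varepsilon^2$ and, by \eq{gamma}, $1-\gamma\ge\varepsilon^n$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$ and $\varepsilon$. Let $u_*=1\wedge(\delta/\gamma^s)$, so that $u_0\asymp u_*$.

\medskip\noindent{\em Proof of (i).}
Take the model built on the $G$ of \prop{time}, with $\Theta=\{\theta_0,\ldots,\theta_n\}$ and $\tau=\delta$. By \eq{time} and \eq{power}, it suffices to show that $J_\theta\lesssim\omega_i$ for $\theta=\theta_i$. Let $u=S(t-)\le u_0$ and $h=h(t)$. We claim that
\[
h\lesssim\gamma+\delta/u+\sqrt{(\gamma\wedge\delta)/u}\,.
\]
For $\gamma\ge\delta$ this follows from \eq{atom}, and it is clear when $uh\le2\delta/\varepsilon$. Otherwise \eq{Datom} gives $a_j(t)\ge\varepsilon h/2$ for all $j$, and the claim follows from
\[
u\varepsilon^2h^2/4\le P(X_1=X_2=M=t)\le|c|-1\le n^2\gamma\,.
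\]
If $u\le\delta$ then $u^\theta h\le\delta^\theta$. If $\delta\le u\le u_0$, the claim and the monotonicity of $u^{\theta-1/2}$ give
\[
u^\theta h\lesssim\delta^\theta+u_0^\theta\bigl(\gamma+\sqrt{(\gamma\wedge\delta)/u_0}\,\bigr)\,.
\]
This is $\lesssim\omega_i$, because either $u_0=1$ or $\sqrt{\delta/u_0}\le\gamma$.

\medskip\noindent{\em Proof of (ii).}
We prescribe the hazards on the intervals $[k,k+1)$, $k=0,1,\ldots$. On each of them, an atom which produces too many ties is offset by a continuous stretch which produces none.

Given a positive $\mu\in[\gamma,1)$, choose $\beta\in[\gamma,\mu]$ with
\begin{equation}\label{eq:beta}
\beta\bigl(|c|-\psi(\beta)\bigr)=\mu\bigl(|c|-1\bigr)\,.
\end{equation}
This is possible by the intermediate value theorem. Let $h=q(\beta c)=\beta\psi(\beta)$. By \eq{slope} and \eq{gamma},
\begin{equation}\label{eq:order}
\gamma\le h\le\beta\le\mu\,,\qquad\sqrt{\gamma\mu}/n\le\beta\le n\sqrt{\gamma\mu}\,.
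\end{equation}
Call $[k,k+1)$ a {\em $\mu$-block} if each $X_j$ has $a_j(k)=\beta c_j$ and has constant hazard rate $\frac{c_j}{|c|}\log\frac{1-h}{1-\mu}$ on $(k,k+1)$. The {\em level} of the block is $u=S(k-)$.

Given $M\ge k$, the time falls in the block with probability $\mu$. It does so with $X_j=M$ with probability $c_j\beta+c_j(\mu-h)/|c|$, which equals $c_j\mu$ by \eq{beta}. So a vector made of blocks has cause probabilities $c$, and $D$ gives zero mass to each block. On $(k,k+1)$ each $D_j$ is nonpositive, with mass $-uc_j(\mu-h)(1-1/|c|)$. Hence the total variations of the $D_j$ on the block add up to
\begin{equation}\label{eq:variation}
2u(\mu-h)(|c|-1)\le2n^2\kappa\,u\,\gamma(\mu-\gamma)\,.
\end{equation}

A {\em standard} block has $\mu=\gamma$ if $\gamma>0$, and $\mu=1/2$ if $\gamma=0$. On it $D$ vanishes, atoms have hazard at most $\gamma$, and $S_i$ is multiplied by $(1-\mu)^{\theta_i}$. Below, all blocks that are not mentioned are standard. The level $u$ of the first other block can be prescribed in $(0,1]$ up to a constant factor, and $S_i(k-)=u^{\theta_i}$ at its left end $k$.

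\smallskip
{\em First example.} Let $\gamma>0$, and set
\[
b_0=e^{-16/(1-\gamma)}\,,\quad b=\frac1{4n^2}\wedge\frac{c_ib_0(1-\gamma)}8\,,\quad\mu=\gamma+b\gamma^2\,,\quad L=\lceil1/\gamma\rceil\,.
\]
Starting at time $k$ and level $u$, insert $L$ consecutive $\mu$-blocks. An interval meets at most two blocks without containing them, and $L\le2/\gamma$. So \eq{variation} gives, for both values of $s$,
\begin{equation}\label{eq:exdep}
\dep(X)\le4n^2b\,\kappa u\gamma^s\le\kappa u\gamma^s\,.
\end{equation}

We apply \lem{far}(ii) to $S_i$ at the points $k,k+1,\ldots,k+2L$. Since $\mu\le2\gamma$ and $1-\mu\ge(1-\gamma)/2$,
\[
S_i((k+2L)-)\ge(1-\mu)^{2L}u^{\theta_i}\ge b_0u^{\theta_i}\,.
\]
Thus the atoms at these points have mass at least $x=\gamma c_ib_0u^{\theta_i}$. Between two consecutive points the mass is at most
\[
u^{\theta_i}\,\frac{\mu-h}{1-h}\le\frac{2b\gamma^2u^{\theta_i}}{1-\gamma}\le\frac x4\,.
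\]
For $i\ge1$, the decrease of $\log S_i$ over a $\mu$-block exceeds its decrease over a standard block by at least
\[
c_i(\beta-\gamma)+\frac{c_i}{|c|}(\mu-h)\ge\frac{c_i(\mu-\gamma)}n\,.
\]
For $i=0$ the excess is at least $\mu-\gamma$. Hence $Q\ge c_ib\gamma/n$, and every regular $G$ satisfies
\begin{equation}\label{eq:exdist}
d(S_i,G)\ge\frac{c_ib_0b}{8n}\,\gamma u^{\theta_i}\,.
\end{equation}
Taking $u\le u_*$ with $u\asymp u_*$, we get $\dep(X)\le\delta$ and a distance $\gtrsim\gamma u_*^{\theta_i}$.

\smallskip
{\em Second example.} Let $0<\gamma\le b_1\sqrt{\gamma\wedge\delta}$, where $b_1$ is a small constant. Begin with one $\mu$-block, where $\mu=(1\wedge(\delta/\gamma))/(2n^2)$. For small $b_1$ we have $\mu\ge\gamma$, and \eq{variation} gives $\dep(X)\le\delta$. The atom of $X_i$ at $0$ has mass at least $x=\varepsilon\beta$, and $x\gtrsim\sqrt{\gamma\wedge\delta}$ by \eq{order}. Also $S_i(0)\ge1/2\ge x$. Later atoms have mass at most $\gamma$, which is at most $x/4$ for small $b_1$. \lem{far}(i) gives a distance $\gtrsim\sqrt{\gamma\wedge\delta}$.

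\smallskip
{\em Third example.} Let $0\le\gamma\le b_2$, where $b_2$ is a small constant. At a level $u\le\delta/(2n)$ with $u\asymp\delta$, insert one $\frac12$-block $[k,k+1)$. By \eq{order}, $h\le1/4$ for small $b_2$. Replace the continuous hazard of each $X_j$ in this block by an atom at $z_j=k+j/(n+1)$, with hazard chosen so that
\[
P(M=z_j|\,M\ge k)=\frac{c_j}{|c|}\Bigl(\frac12-h\Bigr)\,.
\]
The probability of each cause within the block is unchanged. So the cause probabilities are still $c$, and $\dep(X)\le2nu\le\delta$. We have $S_i\ge u^{\theta_i}/2$ on the block, and the last atom of $X_i$ in it has mass at least $x=\varepsilon u^{\theta_i}/(8n)$. Later atoms have mass at most $\gamma u^{\theta_i}\le x/4$, for small $b_2$. \lem{far}(i) gives a distance $\gtrsim\delta^{\theta_i}$.

\smallskip
If $\gamma>b_1\sqrt{\gamma\wedge\delta}$, the first example already gives a distance $\gtrsim\sqrt{\gamma\wedge\delta}\,u_*^{\theta_i}$. If $\gamma>b_2$, it gives a distance $\gtrsim\delta^{\theta_i}$. So each of the three terms of $\omega_i$ is attained up to a constant by one of the examples, and we choose the largest.
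\end{proof}

Finally, the distribution of the time and the cause probabilities obey a power bound with no assumption on $c$ or $n$.

\begin{Theorem}\label{thm:obs}
For every $n\ge2$, $\delta>0$ and vector $X$ with $\dep(X)\le\delta$, there is an exact $X^*$ with
\[
d(M,M^*)+|c-c^*|\le30\,\delta^{1/(s+1)}\,.
\]
Conversely, for $n=2$ and every $0<\delta\le1/16$ there is $X$ with $\dep(X)\le\delta$ for which the left side is at least $\delta^{1/(s+1)}/C$ for every exact $X^*$. Here $C$ is an absolute constant.
\end{Theorem}

\begin{proof}[\bf Proof:]
Let $\rho=\delta^{1/(s+1)}$. If $\kappa\le\rho\wedge(1/13)$, take $i$ from \prop{trivial}. Let $X_i^*\sim M\wedge T$ and $X_j^*=T+1$ for $j\ne i$. The left side is at most $12\kappa+P(M>T)$, which is at most $30\rho$ for large $T$.

Otherwise take the model built on the $G$ of \eq{time1}. Then $c^*=c$ and $d(M,M^*)\le1\wedge30(\delta/\kappa)^{1/s}$. This is at most $30\rho$ both when $\kappa>\rho$ and when $\rho\ge\kappa>1/13$.

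For the converse let $c=(1/(1+\rho),\rho)$. Then $\psi(x)=c_1+c_2-xc_1c_2$, so $\gamma=\rho\le1/2$ and $\kappa=c_1c_2\le\rho$. The derivation of \eq{exdep} and \eq{exdist} did not involve $\varepsilon$. Apply them with $i=0$ and $u=1$. They give $\dep(X)\le\rho^{s+1}=\delta$, and $d(M,M^*)\ge\rho/C$ whenever $M^*$ is regular. If $M^*$ is not regular, then $c^*$ is a unit vector by \cor{exact}, and $|c-c^*|\ge\rho$.
\end{proof}

Table~1 lists the resulting worst case orders as $\delta\downarrow0$. For its third line, fix positive $\theta_1,\ldots,\theta_n$ with sum one. Then $c_i=(1-(1-\gamma)^{\theta_i})/\gamma$ stays in a compact subset of $(0,1)$ as $\gamma$ ranges over $[0,1/2]$. The supremum of \eq{omega} over these $\gamma$ is of order $\delta^{\theta_i}+\delta^{1/s}$, and this order is reached at $\gamma=\delta^{1/s}$.

\begin{center}
\begin{tabular}{l|l|c|c}
Approximated & Conditions & $\depI\le\delta$ & $\depV\le\delta$\\
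\hline
$X_1,\ldots,X_n$ & $n$ fixed & $\Omega_n(\delta)$ & $\Omega_n(\delta)$\\
$X_i$ & $c\in(0,1)^n$ fixed & $\delta^{\theta_i}$ & $\delta^{\theta_i}$\\
$X_i$ & all $\theta_j>0$ fixed, $\gamma\le1/2$ & $\delta^{\theta_i\wedge(1/3)}$ & $\delta^{\theta_i\wedge(1/2)}$\\
$M$ and $c$ & None & $\delta^{1/4}$ & $\delta^{1/3}$
\end{tabular}
\vskip .3cm
Table 1
\end{center}

\section{Some discussion}\label{discussion}

\begin{Remark}\label{rem:cont}\rm
For $n=2$, the atom in the example of \thm{main} cannot be dispensed with. Suppose that $X_1,X_2$ are continuous, $c_1\ge c_2>0$ and $\depI(X)\le\delta$. Where $S(t)>0$,
\[
c_i\log S(t)-\log S_i(t)=\int_{(-\infty,t]}\frac{D_i(dz)}{S(z)}\,,
\]
and hence $|\log S_1-(c_1/c_2)\log S_2|\le\delta/(c_2S)$. Since $c_1\ge1/2$, the argument for \eq{power} shows that $S_1$ is within $O(\sqrt{\delta/c_2})$ of $S_2^{c_1/c_2}$. The argument of Case~1 gives $\dist(X)=O(\sqrt{c_2})$. The better of the two bounds is $O(\delta^{1/4})$, which we do not claim to be sharp. With atoms allowed, the sharp order is $(\log\log(1/\delta))^2/\log(1/\delta)$.
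\end{Remark}

\begin{Remark}\rm
\thm{main} determines, on a logarithmic scale, the cost of testing the model. Fix $n$, and let $N(\rho)$ be the smallest number of independent copies of $(M,\mathcal C)$ from which exact vectors can be distinguished from vectors with $\dist(X)\ge\rho$, with both error probabilities at most $1/3$. Then, as $\rho\downarrow0$,
\[
\log N(\rho)\quad\text{is of order}\quad\rho^{-(n-1)}\bigl(\log(1/\rho)\bigr)^n\,.
\]
Indeed, samples of size $N$ from the vectors $X$ and $E$ of (L) can be coupled so that they differ with probability at most $Ne^{-T}$. Thus $N(\rho)\ge e^T/3$. Conversely, by the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\delta^{-2})$ observations determine $\depI(X)$ to within $\delta/3$ with probability at least $2/3$. Now apply (U) with $\rho/(n+6)$ in place of $\rho$.
\end{Remark}

\begin{Remark}\rm
The Kolmogorov distance in the conclusions cannot be replaced by total variation. Let $n=2$ and $c_1=c_2=(1-\sqrt{1-\gamma})/\gamma$, with $\gamma$ small, and use $2\gamma$-blocks throughout. Summing \eq{variation} gives $\depV(X)\le4\gamma$. Here $\beta=\sqrt2\gamma$, so the atoms of $M$ have total mass $h/(2\gamma)\in[1/2,1/\sqrt2]$. By \cor{exact}, an exact vector has a minimum which is continuous or purely atomic, unless $c^*$ is a unit vector. So, as $\gamma\downarrow0$, the distribution of $(M,\mathcal C)$ stays bounded away in total variation from that of every exact vector.
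\end{Remark}

\begin{Remark}\rm
The multivariate characterization in \cite{k22} assumes that $M$ is independent of all three events comparing $X_i$ with $\min_{j\ne i}X_j$, for each $i$. It is pointed out there that, for $n\ge3$, this is in general more than independence from each event $\{X_i=M\}$. \cor{exact} shows that for independent $X_1,\ldots,X_n$ the latter condition suffices, and that it even makes $M$ independent of the whole set $\mathcal C$.
\end{Remark}

\end{document}
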